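# A Short Proof of the Lower Bound for Online Leasing with Fluctuating Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Parking Permit Problem, rainy days are revealed online and must be covered by leases of $K$ types. Feldkord, Markarian, and Meyer auf der Heide showed that if the price of each type may vary within a factor $f$, then the deterministic competitive ratio is $\Omega(f\cdot K)$ in the worst case over durations and prices. We prove this theorem by one direct count, without induction and without a reduction to aligned leases. The count gives the lower bound $fK-\varepsilon$ for every $\varepsilon>0$, even if all prices are known in advance. A small change to an algorithm of Coester and Turoczy shows that the value $fK$ is optimal.

**Keywords:** Online algorithms · Leasing · Parking permit problem · Lower bounds

## 1 Introduction

A long lease is cheap per day, but it pays off only if it is used. Meyerson [4] isolated this difficulty in the Parking Permit Problem. A commuter needs a permit on every rainy day, can choose among $K$ types of different durations and prices, and has no weather forecast. With fixed prices, the best deterministic competitive ratio is $\Theta(K)$.

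Feldkord, Markarian, and Meyer auf der Heide [3] let the prices depend on the day. In their model of *arbitrary prices*, the price of type $k$ may move freely in a range $[C_k,fC_k]$. Their main theorem [3, Theorem 1] states that the two difficulties multiply: every deterministic algorithm has competitive ratio $\Omega(f\cdot K)$.

**Our Contribution.** We give a simpler proof of this theorem (Sect. 3). As in [3], an algorithm is *$c$-competitive* if its cost $\mathcal C_{Alg}$ and the optimal offline cost $\mathcal C_{Opt}$ satisfy $\mathcal C_{Alg}\le c\cdot\mathcal C_{Opt}+\alpha$ on every input sequence, where $\alpha$ does not depend on the sequence.

The proof uses a single offline solution, which buys only *the lease type on which the algorithm has spent least*. This choice gives the factor $K$. The factor $f$ arises because the offline solution buys at the low price, whereas the algorithm pays the high price for every lease that covers a rainy day. All other lease types contribute only an error term.

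The argument applies to aligned and unaligned leases at once, and it uses a fixed periodic price sequence that respects economy of scale. For every $K\ge1$, $f\ge1$, and $\varepsilon>0$, it provides durations and prices that force the ratio $fK-\varepsilon$. For completeness, we also give a matching $fK$-competitive algorithm. Neither proof relies on an earlier result. We do not treat the other models of [3], such as progressive prices.

## 2 Related Work and Background

We first describe the earlier proofs and what we take from them, and then fix the model.

**Related Work.** Meyerson's $\Omega(K)$ bound for fixed prices [4] introduced two ideas that we use. The adversary lets it rain when the algorithm is uncovered, and the algorithm is compared with offline solutions that each use one lease type. Bienkowski [1] studied changing prices for ski rental.

Feldkord et al. [3] extended Meyerson's construction by making a lease cheap only on the first day of each of its intervals. We use their price pattern, and their observation that the adversary can answer a purchase on such a day with sunshine. Their analysis keeps four counters for each lease type. It bounds the cost of covering an interval with shorter leases by induction, adds up $K-1$ offline bounds, and rearranges the resulting double sums. This gives $f(K-1)/4$ for aligned leases. A separate reduction removes the alignment and loses another factor $2$.

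For fixed prices, Coester and Turoczy [2] recently showed that the deterministic ratio is exactly $K$. Their lower bound is an induction on $K$ that carries an error term from one level to the next. From it we take the choice of prices $N^k$ and durations $N^{2k}$, up to a shift of the index. Our upper bound adapts their primal-dual algorithm and its analysis.

Our changes to the lower bound are the following. We apply the averaging of [3,4] at the start, by selecting one type, so that no estimates have to be combined across levels. We also let the sunshine after a purchase last until an interval boundary. This makes the reduction to aligned leases unnecessary and keeps the constant exact.

**Background.** There are $K$ lease types with durations $l_1<\dots<l_K$. On day $t=1,2,\dots$, the algorithm learns the weather and the prices $p_k(t)\in[C_k,fC_k]$, where $C_k>0$. It may then buy any leases, whether or not it rains. A lease of type $k$ bought on day $t$ costs $p_k(t)$ and covers the days $t,\dots,t+l_k-1$. Every rainy day must be covered. We call this the *standard model*. Prices respect *economy of scale* if, on each day, longer leases cost less per unit of duration.

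An *interval of type $k$* is a set of days $[i\,l_k+1,(i+1)\,l_k]$ with $i\in\mathbb N_0$. In the *interval model*, each duration divides the next, and a lease of type $k$ expires at the end of the interval of type $k$ in which it was bought. Both proofs below apply to both models as written.

## 3 Arbitrary Prices

For an even integer $N>f$, we set

$$
l_k=N^{2k},\qquad C_k=N^k,\qquad
p_k(t)=\begin{cases}C_k&\text{if $t$ is the first day of an interval of type $k$,}\\ fC_k&\text{otherwise.}\end{cases}
\tag{1}
$$

The intervals of different types are nested, and each begins on an odd day. The price per day of type $k$ lies in $[N^{-k},fN^{-k}]$, so economy of scale holds.

**Theorem 1** *(Lower Bound).* *Let $K\ge1$ and $f\ge1$, and let $N>f$ be an even integer. In both models, every deterministic $c$-competitive algorithm for the durations and prices (1) satisfies*

$$
c\ \ge\ \frac{fK}{1+3fK/N},
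$$

*even if it knows all prices in advance. This bound is at least $fK/2$ for $N\ge 3fK$ and tends to $fK$ as $N\to\infty$.*

*Proof.* When the algorithm buys a lease of type $j$, define its *shadow* as the days from the purchase to the end of the interval of type $j$ that contains the last day of the lease. The shadow lies within two intervals of type $j$, so it contains at most $l_j$ even days. The adversary plays for an even number $T$ of days by the following rule.

> It rains on day $t$ if and only if $t$ is even and is not in the shadow of a lease bought before day $t$.

Rainy days must be covered, so in the end every even day up to $T$ lies in a shadow. Hence the algorithm buys at least $T/(2l_K)$ leases, and $\mathcal C_{Alg}\to\infty$ as $T\to\infty$.

Choose a type $k$ on which the algorithm has spent at most $\mathcal C_{Alg}/K$. Call an interval of type $k$ *wet* if it contains a rainy day. Offline, we buy a lease of type $k$ on the first day of every wet interval, at price $C_k$. It remains to count the wet intervals.

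Let $I$ be wet, and let $j$ be the largest type of a lease whose shadow meets $I$. If $j\ge k$, this shadow extends at least to the end of $I$, because the intervals are nested. The lease was then *bought within $I$, after its first day*, since an earlier purchase would have prevented all rain in $I$. We count the wet intervals according to $j$.

1. If $j=k$, the algorithm paid $fC_k$ for a lease of type $k$ during $I$. By the choice of $k$, there are at most $\mathcal C_{Alg}/(fKC_k)$ such intervals.

2. If $j>k$, the algorithm paid at least $NC_k$ during $I$. There are at most $\mathcal C_{Alg}/(NC_k)$ such intervals.

3. If $j<k$, all $N^{2k}/2$ even days of $I$ lie in shadows of types below $k$. Since $l_i/C_i\le N^{k-1}$ for $i<k$, all shadows of these types together contain at most $N^{k-1}\mathcal C_{Alg}$ even days. So there are at most $2\,\mathcal C_{Alg}/N^{k+1}=2\,\mathcal C_{Alg}/(NC_k)$ such intervals.

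Adding the three counts and multiplying by $C_k$ gives

$$
\mathcal C_{Opt}\ \le\ \Big(\frac1{fK}+\frac3N\Big)\,\mathcal C_{Alg}.
$$

Insert this into $\mathcal C_{Alg}\le c\cdot\mathcal C_{Opt}+\alpha$, divide by $\mathcal C_{Alg}$, and let $T\to\infty$. We obtain $1\le c\,\big(\frac1{fK}+\frac3N\big)$, as claimed. $\square$

The instance in [3] contains a one-day lease, although the problem does not require one. If such a lease is wanted, use the types $0,\dots,K-1$ in (1), where $K\ge2$, and choose $k$ among $1,\dots,K-1$. The same proof then gives a bound tending to $f(K-1)$.

We now show that Theorem 1 is tight. If the values $C_k$ are known, one can simply run the $K$-competitive algorithm of [2] on them. The following version of that algorithm needs neither these values nor $f$.

**Algorithm.** Write $(k,s)$ for the lease of type $k$ offered on day $s$. Keep a number $y_t$ for each day $t$, initially $0$. The *load* of $(k,s)$ is the sum of $y_u$ over the days $u$ that this lease covers. On an uncovered rainy day $t$, raise $y_t$, possibly by zero, until some lease $(k,s)$ covering $t$ has load $p_k(s)$. Choose one such lease, buy $(k,t)$, and call $[s,t]$ the *window* of this purchase. Since $s\le t$, only prices seen so far are used.

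**Theorem 2** *(Upper Bound).* *For all durations and all prices with $p_k(t)\in[C_k,fC_k]$, this algorithm satisfies $\mathcal C_{Alg}\le fK\cdot\mathcal C_{Opt}$ in both models.*

*Proof.* Let $Y=\sum_t y_t$. No load ever exceeds the price of its lease, and an optimal solution covers every day with $y_t>0$. Hence $Y\le\mathcal C_{Opt}$.

A purchase of type $k$ with window $[s,t]$ costs

$$
p_k(t)\le f\,p_k(s)=f\sum_{u=s}^t y_u .
$$

Let $[s',t']$ be the window of a later purchase of type $k$. If $s'\le t$, then $(k,t)$ expires no earlier than $(k,s')$ and so covers $t'$. This is impossible, because $t'$ was uncovered. The windows of type $k$ are therefore disjoint, and the algorithm spends at most $fY$ on each of the $K$ types. $\square$

## 4 Concluding Remarks and Future Work

The $\Omega(f\cdot K)$ bound follows from counting the wet intervals of one well-chosen type. Together with Theorem 2, this count shows that the deterministic competitive ratio for arbitrary prices is exactly $fK$. The table compares the bounds for the standard model. All of them refer to the worst case over durations and prices.

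| | Prices | Lower bound | Upper bound |
|---|---|---|---|
| Meyerson [4] | fixed | $\Omega(K)$ | $\mathcal O(K)$ |
| Coester and Turoczy [2] | fixed | $K$ | $K$ |
| Feldkord et al. [3] | within a factor $f$ | $f(K-1)/8$ | $\mathcal O(fK)$ |
| Theorems 1 and 2 | within a factor $f$ | $fK$ | $fK$ |

Our lower bound approaches $fK$ only as the ratio of consecutive durations grows. It would be interesting to know the exact value when this ratio is bounded. Our adversary also reacts to the algorithm's purchases, so the proof gives no bound for randomized algorithms against an oblivious adversary.

## References

1. Bienkowski, M.: Price fluctuations: to buy or to rent. In: WAOA 2009. LNCS, vol. 5893, pp. 25–36. Springer (2010)
2. Coester, C., Turoczy, A.: Primal-dual online algorithms for the parking permit problem. In: ESA 2026. LIPIcs, vol. 388, article 81 (2026). arXiv:2607.08262
3. Feldkord, B., Markarian, C., Meyer auf der Heide, F.: Price fluctuation in online leasing. In: COCOA 2017, Part II. LNCS, vol. 10628, pp. 17–31. Springer (2017)
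4. Meyerson, A.: The parking permit problem. In: FOCS 2005, pp. 274–284. IEEE (2005)
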